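# Cascade Channel Synthesis with Entangled Neighbors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Synthesizing a memoryless channel through a relay can cost far more when common randomness is shared only by adjacent nodes than when it is shared by all. We ask how much of this loss is recovered if adjacent nodes share entanglement, with all messages and actions remaining classical. For three nodes, finite alphabets and unlimited entanglement, we give a single-letter rate region whose auxiliary is a quantum state of unrestricted finite dimension. For a passive relay we then prove three results. The scatter channel on $m$ letters needs a sum rate of $(4\log m+O(1))/m$ nats, against at least two bits with pairwise randomness. A pair with small mutual information $I$, and marginals bounded away from zero, needs $I\log(1/I)+O(I)$, against at least a constant times $\sqrt I$. Finally, entanglement matches centralized randomness only if the input and output are independent given a common function of the two. Both asymptotic formulas extend to any number of passive relays.

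## I. Introduction

In channel synthesis, one node observes an i.i.d. sequence $X^n$, and a remote node must output $Z^n$ so that the pair is close in total variation to a prescribed i.i.d. law. Over one link with enough common randomness, the required rate is $I(X;Z)$ [2], [3]. Entanglement does not lower it.

Satpathy and Cuff [1] solved the secure version of this problem on a cascade. When all nodes share randomness, a passive relay is harmless, and each link carries $I(X;Z)$. They also showed that if only adjacent nodes share randomness, the region shrinks to
$$R_1\ge I(X;U),\qquad R_2\ge I(U;Z),\qquad X-U-Z \tag{1}$$
[1, Theorem 4]. Their example is the scatter channel, where $(X,Z)$ is a uniform pair of distinct letters out of $m$. Its mutual information is about $1/m$, yet (1) forces a sum rate of at least two bits.

The resource that neighbors share in a quantum repeater chain is entanglement. Can entanglement between neighbors stand in for a centralized source of randomness? We show that it does so exactly only in degenerate cases. In the two regimes below, however, it removes all but a logarithmic factor of the loss. The entries are minimum sum rates in nats.

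| Target | Centralized randomness | Pairwise entanglement | Pairwise randomness |
|---|---|---|---|
| Scatter channel, $m\to\infty$ | $(2+o(1))/m$ | $(4\log m+O(1))/m$ | $\ge 2\log 2$ |
| $I\to0$, marginals $\ge\alpha>0$ | $2I$ | $I\log(1/I)+O(I)$ | $\ge\alpha\sqrt I$ |

The main work lies in the lower bounds, which must hold in every dimension. We show that a small rate on either link supplies an operator that certifies a cost on the other.

Classical coordination on lines with global randomness is studied by Vellambi, Kliewer and Bloch [4]. Kurri, Prabhakaran and Sarwate [5] treat separately shared randomness with a broadcasting coordinator. The closest quantum model we know is the cascade of Nator and Pereg [6], surveyed in [7], which has quantum links and pairwise entanglement. There a purification of the target state is prescribed, and the rates are its entropies. Here only a classical distribution is prescribed, so one must optimize over all states that produce it, including states entangled across the block. Mizrahi and Pereg [8] find a gain from entanglement in a different relay problem, that of sending messages over a noisy channel.

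Quantum savings in one-shot, two-party sampling without shared randomness are known from Ambainis et al. [9] and Jain et al. [10]. The state with amplitudes $\sqrt{Q(x,z)}$, which gives our upper bounds, is used in [9]. The asymptotic two-party cost is the regularized entanglement of purification [11], for which Polloreno and Smith [12] recently proved additivity on a doubly symmetric binary source. Our bounds apply to that quantity too (Section III-C).

## II. Main Result

### A. Notation

Logarithms are natural, $h$ is the binary entropy, and all alphabets and Hilbert space dimensions are finite. The symbols $H$, $I$ and $D$ denote classical or quantum entropy, mutual information and relative entropy. The trace, Hilbert–Schmidt and operator norms are $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|$. On vectors, $\|\cdot\|$ is Euclidean. The target is $Q=Q_{XYZ}$, and its marginals $p=Q_X$ and $q=Q_Z$ are taken to be positive. The relay is *passive* if $Y$ is constant.

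### B. Problem-Specific Definitions

Node 1 observes $X^n\sim p^n$. For $i=1,2$, nodes $i$ and $i+1$ hold the halves $T_i$ and $T_i'$ of a shared state. The two states are independent of each other and of $X^n$. They may be assumed pure.

**Definition 1.** An $(R_1,R_2,n)$ *code* consists of the two shared states and three measurements.

- Given $X^n$, node 1 measures $T_1$ to obtain $M_1$.
- Given $M_1$, node 2 jointly measures $T_1'T_2$ to obtain $(M_2,Y^n)$.
- Given $M_2$, node 3 measures $T_2'$ to obtain $Z^n$.

The message $M_i$ takes at most $e^{nR_i}$ values.

**Definition 2.** The region $\mathcal C$ is the closure of the set of $(R_1,R_2)$ for which a sequence of codes satisfies the secure synthesis criterion of [1],
$$\left\|P_{X^nY^nZ^nM_1M_2}-P_{M_1M_2}Q^n\right\|_{TV}\to0 .$$
We write $R_{\rm sum}$ for the minimum of $R_1+R_2$ over $\mathcal C$.

Our converses use only $\|P_{X^nY^nZ^n}-Q^n\|_{TV}\to0$, so all results also hold without secrecy.

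**Definition 3.** A *realization* of $Q$ is a unit vector $\psi$ on a bipartite system $AB$, with projective measurements $\{E_x\}$ on $A$ and $\{F_{yz}\}$ on $B$, such that $\|E_xF_{yz}\psi\|^2=Q(x,y,z)$.

Put $F_z=\sum_yF_{yz}$. Let $\rho$ and $\sigma$ be the states of $B$ and $A$. Let $\rho_x$ be the state of $B$ when only $A$ is measured and $X=x$. Let $\sigma_z$ be the state of $A$ when only $B$ is measured and $Z=z$. Then
$$I(X;B)=\sum_xp(x)D(\rho_x\|\rho),\qquad I(A;Z)=\sum_zq(z)D(\sigma_z\|\sigma).$$
General measurements give nothing more, since local isometries make them projective and preserve both quantities.

### C. Main Result

**Theorem 1.** For every $Q_{XYZ}$ on finite alphabets,
$$\mathcal C=\mathrm{Closure}\left\{(R_1,R_2):\ \begin{array}{l}\text{some realization of }Q\text{ has}\\ R_1\ge I(X;B),\ \ R_2\ge I(A;Z)\end{array}\right\}.$$

The proof is in Sections IV and V. Theorems 2–5 are proved in the appendix.

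### D. Remarks

Realizations can be mixed. Given realizations $\psi_w$ of distributions $Q_w$, and weights $\pi(w)$, take $\bigoplus_w\sqrt{\pi(w)}\,\psi_w$ on $(\bigoplus_w A_w)\otimes(\bigoplus_w B_w)$ with block-diagonal measurements. This *direct sum* realizes $\sum_w\pi(w)Q_w$. Its conditional entropies $H(X|B)$ and $H(Z|A)$ are the averages of those of its parts. For a passive relay, direct sums of product vectors give exactly (1).

For a passive relay, the *canonical realization* is $\psi=\sum_{x,z}\sqrt{Q(x,z)}\,|x\rangle|z\rangle$, measured in the standard bases. Its conditional states are pure, so
$$(S(Q),S(Q))\in\mathcal C, \tag{2}$$
where $S(Q)$ is the entropy of the squared singular values of the matrix $[\sqrt{Q(x,z)}]$.

We have no bound on the dimensions of $A$ and $B$, and we do not claim that $\mathcal C$ is computable.

### E. Scatter Channel and Task Assignment

In the task assignment example of [1], $(X,Y,Z)$ is a uniform triple of distinct letters out of $m$. Its $(X,Z)$ marginal is the scatter channel. With pairwise randomness, both targets need $R_1+R_2\ge2\log2$ for every $m$ [1, Section III-C].

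**Theorem 2.** For the scatter channel, and for task assignment,
$$R_{\rm sum}=\frac{4\log m+O(1)}{m}\qquad(m\to\infty).$$
This is attained, to the stated accuracy, with $R_1=R_2$.

Taking $m$ independent copies of the scatter channel as one target gives an exponential separation. Pairwise randomness then needs at least $2m$ bits, and pairwise entanglement needs $4\log m+O(1)$ nats.

Entanglement already helps at $m=3$. Let $v_1,v_2,v_3$ be real unit vectors in the plane at successive angles of $60^\circ$. Measure the halves of $(|00\rangle+|11\rangle)/\sqrt2$ with $\{\frac23|v_x\rangle\langle v_x|\}$ and $\{\frac23|v_z^\perp\rangle\langle v_z^\perp|\}$. This produces the scatter channel with sum rate $\log4$, whereas (1) requires $\log4.5$.

### F. Weakly Dependent Actions

Near independence, the leading term of the cost depends only on the mutual information.

**Theorem 3.** Fix $\alpha>0$. Let the relay be passive, and let $p(x),q(z)\ge\alpha$ for all $x,z$. As $I=I(X;Z)\downarrow0$,
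$$R_{\rm sum}=I\log\frac1I+O(I),\qquad S(Q)=\frac I2\log\frac1I+O(I),$$
with constants depending only on $\alpha$. Every point of (1) has $R_1+R_2\ge\alpha\sqrt I$.

### G. When Locality Is Free

Call $Q_{XZ}$ *decomposable* if $X-W-Z$ for some $W$ that is almost surely both a function of $X$ and a function of $Z$.

**Theorem 4.** For a passive relay, $(I(X;Z),I(X;Z))\in\mathcal C$ if and only if $Q_{XZ}$ is decomposable.

In the decomposable case, $U=W$ already gives this point in (1). So whenever pairwise randomness falls short of centralized randomness, pairwise entanglement does too.

## III. Variations

### A. Arbitrarily Long Cascades

Consider $L\ge2$ links and $L-1$ passive relays. Each link has its own shared state and carries one forward message. Let $R^{(L)}_{\rm sum}$ be the infimum of the achievable total rates.

**Theorem 5.** For every $Q_{XZ}$ on finite alphabets,
$$(L-1)R_{\rm sum}-(L-2)I(X;Z)\ \le\ R^{(L)}_{\rm sum}\ \le\ 2(L-1)S(Q).$$
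Hence $R^{(L)}_{\rm sum}/(L-1)$ is $(4\log m+O(1))/m$ for the scatter channel, and $I\log(1/I)+O(I)$ under the hypotheses of Theorem 3. Both estimates are uniform in $L$.

### B. Non-Signalling Neighbors

The lower bounds in Theorems 2–4 do not follow from the impossibility of signalling. To see this, we use an idea of van Dam [13].

Take a one-link synthesis code of rate just above $I(X;Z)$. Write its encoder as $e(X^n,K)\in\mathbb Z_N$, with all encoder randomness included in $K$, and give $K$ to nodes 2 and 3. Let nodes 1 and 2 share a box that takes inputs $x^n$ and $k$ and returns uniform shares summing to $e(x^n,k)$ modulo $N$. This box is non-signalling. Node 1 sends its share, and the relay forwards the sum. Both links then run at the one-link rate, for every $Q_{XZ}$.

### C. Entanglement of Purification

Let $E_P(Q)$ be the least $H(B)$ over pure states on $A=XA'$ and $B=ZB'$ whose $XZ$ marginal is the diagonal state $Q_{XZ}$. Let $E_P^\infty=\lim_nE_P(Q^n)/n$ [11].

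Any such state for $Q^n$ is a realization with $I(X^n;B)\le H(B)$ and $I(A;Z^n)\le H(B)$. Lemma 2 below therefore gives $(E_P^\infty,E_P^\infty)\in\mathcal C$. The canonical state, with local copies of $x$ and $z$, gives $E_P^\infty\le S(Q)$. Thus
$$\tfrac12R_{\rm sum}\le E_P^\infty\le S(Q).$$
This determines $E_P^\infty$ to within $O(I(X;Z))$ for the scatter channel and in the regime of Theorem 3. By Theorem 4, $E_P^\infty>I(X;Z)$ for every $Q_{XZ}$ that is not decomposable.

## IV. Achievability Proof of Theorem 1

### A. Simulating One Link

We use the feedback form of the quantum reverse Shannon theorem for tensor-power inputs, with its qubits sent by teleportation.

**Lemma 1** ([3, eq. (6) and Theorem 3(a)]). Let $\phi$ be a pure state on $GG'$, and let $V:G'\to OJ$ be an isometry. A sender holds the $G'$ parts of $\phi^{\otimes n}$. With shared entanglement and a classical message of any rate above $I(G;O)_{V\phi}$, the parties can produce $(V\phi)^{\otimes n}$ with vanishing error in trace norm. The receiver ends with $O^n$ and the sender with $J^n$, and $G^n$ is not touched.

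### B. Construction

Fix a realization, and let $R_1>I(X;B)$ and $R_2>I(A;Z)$.

On the first link, apply Lemma 1 with
$$\phi=\sum_x\sqrt{p(x)}\,|x\rangle|x\rangle,\qquad V|x\rangle=|x\rangle\otimes E_x\psi/\sqrt{p(x)},\qquad O=B.$$
Here $I(G;O)=I(X;B)$. Measuring $G^n$ in the standard basis commutes with the protocol, so the protocol can be run on the classical input $X^n$. Up to vanishing error, it leaves $X^nB^n$ in the state obtained from $\psi^{\otimes n}$ by measuring each copy of $A$.

By monotonicity of the trace norm, we may analyze the second link as if it started from $\psi^{\otimes n}$ and $A^n$ were measured at the end. Apply Lemma 1 with
$$\phi=\psi,\qquad G=A,\qquad V=\sum_{y,z}|z\rangle_O\otimes|y,z\rangle\otimes F_{yz}.$$
Now $I(G;O)=I(A;Z)$. Node 3 reads $Z^n$ from $O^n$, and node 2 reads $Y^n$ from its own registers. The two errors add, so $\|P_{X^nY^nZ^n}-Q^n\|_{TV}\to0$.

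### C. Secrecy

Each pair of neighbors measures an extra maximally entangled state and uses the outcome as a one-time pad. The transmitted messages are then independent of the actions. ∎

## V. Converse Proof of Theorem 1

### A. Entropy Bounds

If $M$ is classical with at most $e^{nR}$ values, and $G$ and $T$ are in a product state, then
$$I(G;MT)=I(G;M|T)\le H(M)\le nR. \tag{3}$$

Fix a code. Let $\theta$ be the first shared state, and let $\{\Lambda^{x^n}_{k}\}_k$ be the measurement of node 1. Form
$$\Psi=\sum_{x^n,k}\sqrt{p^n(x^n)}\;|x^n,k\rangle\otimes\big(\Lambda^{x^n}_k\big)^{1/2}\theta\otimes|k\rangle_{M_1}.$$
Let $A$ consist of the first register and $T_1$, and let $B=M_1T_1'$. The sequence $X^n$ is read from $A$, and the rest of the network is a measurement of $B$ with outcome $(Y^n,Z^n)$. So $\Psi$ yields a realization of $P_{X^nY^nZ^n}$.

Node 1 does not alter the product state of $X^n$ and $T_1'$. Node 2 does not alter the product state of $A$ and $T_2'$. By (3) and data processing,
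$$I(X^n;B)\le nR_1,\qquad I(A;Z^n)\le I(A;M_2T_2')\le nR_2. \tag{4}$$

### B. Reduction to One Letter

**Lemma 2.** There is a function $\omega$, depending only on $Q$, with $\omega(\epsilon)\to\omega(0)=0$ as $\epsilon\to0$, and with the following property. Let $\Psi$ realize a distribution $P$ with $\|P-Q^n\|_{TV}\le\epsilon$, where $\epsilon$ is less than $1/2$ and less than every positive value of $Q$. Then $Q$ has a realization with
$$I(X;B)\le\tfrac1nI(X^n;B)_\Psi+\omega(\epsilon),\qquad I(A;Z)\le\tfrac1nI(A;Z^n)_\Psi+\omega(\epsilon).$$

*Proof.* For $t\le n$ and $w=(x^{t-1},z^{t-1})$ of positive probability, let $\psi_{t,w}$ be the normalization of $E_{x^{t-1}}F_{z^{t-1}}\Psi$. All the projections commute. So measuring $X_t$ and $(Y_t,Z_t)$ on this vector realizes $P_{X_tY_tZ_t|w}$.

Measuring $Z^{t-1}$, and keeping both the outcome and the remaining system, is a channel on $B$. By the chain rule and data processing,
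$$H(X^n|B)_\Psi=\sum_tH(X_t|B,X^{t-1})_\Psi\le\sum_{t,w}P(w)H(X_t|B)_{\psi_{t,w}}.$$
Likewise, measuring $X^{t-1}$ is a channel on $A$, so
$$H(Z^n|A)_\Psi\le\sum_{t,w}P(w)H(Z_t|A)_{\psi_{t,w}}.$$
Let $\psi$ be the direct sum of the $\psi_{t,w}$ with weights $P(w)/n$. It realizes $\bar P=\frac1n\sum_tP_{X_tY_tZ_t}$, and
$$H(X|B)_\psi\ge\tfrac1nH(X^n|B)_\Psi,\qquad H(Z|A)_\psi\ge\tfrac1nH(Z^n|A)_\Psi. \tag{5}$$

Since $\|\bar P-Q\|_{TV}\le\epsilon$, $\bar P$ is positive on the support of $Q$. Summing over that support, set
$$\psi'=\sum_{x,y,z}\sqrt{Q(x,y,z)/\bar P(x,y,z)}\;E_xF_{yz}\psi.$$
This vector realizes $Q$ exactly, and $\langle\psi,\psi'\rangle=\sum\sqrt{Q\bar P}\ge1-\epsilon$.

The Alicki–Fannes inequality [14] says that conditional entropy is continuous in trace norm, uniformly in the dimension of the conditioning system. So passing to $\psi'$ changes the left sides of (5) by amounts that vanish with $\epsilon$ and otherwise depend only on the alphabets. Finally,
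$$\left|\tfrac1nH_P(Z^n)-H_Q(Z)\right|\le\epsilon\log|\mathcal Z|+h(\epsilon),$$
and similarly for $X$. Subtracting the conditional entropies from the unconditional ones proves the lemma. ∎

Applying Lemma 2 to (4) and letting $\epsilon\downarrow0$ completes the converse. ∎

## VI. Summary

With entanglement between neighbors, the auxiliary variable in (1) is replaced by a pure state that is measured on one side at a time. For the scatter channel and for weakly dependent pairs with marginals bounded below, the canonical state is optimal up to $O(I(X;Z))$ per relay. The cost then exceeds that of centralized randomness by only a logarithmic factor. With one passive relay, some excess remains for every pair that is not decomposable. We leave open whether the dimension in Theorem 1 can be bounded, and what the full region is for two or more relays.

## Appendix

### 1) A Lower Bound on Relative Entropy

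Let $\tau$ and $\rho$ be states with $\operatorname{supp}\tau\subseteq\operatorname{supp}\rho$. For an operator $N$ and $t>0$, put
$$J_t(N)=2\operatorname{Re}\operatorname{tr}\tau N-\operatorname{tr}\rho N^*N-t\operatorname{tr}\tau NN^*,\qquad \varphi(t)=\max_NJ_t(N)-\frac1{1+t}.$$
We use Kosaki's variational formula [15] in the form
$$D(\tau\|\rho)=\int_0^\infty\varphi(t)\,dt. \tag{6}$$

To verify it, let $(\lambda_i,e_i)$ and $(\tau_j,f_j)$ be the eigenpairs of $\rho$ and $\tau$. Define probability distributions $P_{ij}=\tau_j|\langle e_i,f_j\rangle|^2$ and $P'_{ij}=\lambda_i|\langle e_i,f_j\rangle|^2$. Maximizing over each entry $\langle f_j,Ne_i\rangle$ separately gives
$$\varphi(t)=\sum_{i,j}\frac{P_{ij}^2}{P'_{ij}+tP_{ij}}-\frac1{1+t}=\frac1{(1+t)^2}\sum_{i,j}\frac{(P_{ij}-P'_{ij})^2}{P'_{ij}+tP_{ij}}, \tag{7}$$
where terms with zero denominator are omitted. The middle expression integrates to $\sum P_{ij}\log(P_{ij}/P'_{ij})=D(\tau\|\rho)$.

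**Lemma 3.** Let $a=1-\|\sqrt\tau\sqrt\rho\|_1^2$. Then $D(\tau\|\rho)\ge a/6$. Suppose also that an operator $K$ and numbers $\delta\ge0$ and $\nu,\gamma>0$ satisfy
$$\operatorname{tr}\rho K=0,\qquad|\operatorname{Re}\operatorname{tr}\tau K|\ge\delta,\qquad\operatorname{tr}\rho K^*K\le\nu,\qquad\operatorname{tr}\tau KK^*\le\gamma.$$
Then
$$D(\tau\|\rho)\ge\frac a6+\frac{\delta^2}{\gamma}\left(\log\frac\gamma\nu-2\right).$$

*Proof.* By (7), $\varphi\ge0$. For $t\ge1$ we have $P'_{ij}+tP_{ij}\le t(\sqrt{P_{ij}}+\sqrt{P'_{ij}})^2$, so
$$\varphi(t)\ge\frac{2-2\operatorname{tr}\sqrt\tau\sqrt\rho}{t(1+t)^2}\ge\frac a{t(1+t)^2}.$$
The integral over $t\ge1$ is therefore at least $(\log2-\frac12)a\ge a/6$.

For $t\le1$, take $N=(1+t)^{-1}+uK$ and optimize over real $u$. This gives
$$\varphi(t)\ge\frac{\delta^2}{(1+t)^2(\nu+t\gamma)}\ge\frac{\delta^2(1-2t)}{\nu+t\gamma}\ge\delta^2\left(\frac1{\nu+t\gamma}-\frac2\gamma\right).$$
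Integrating over $(0,1)$ finishes the proof. ∎

### 2) A Test Operator from the Other Link

Fix a realization. Define the infidelities
$$a_x=1-\|\sqrt{\rho_x}\sqrt\rho\|_1^2,\qquad b_z=1-\|\sqrt{\sigma_z}\sqrt\sigma\|_1^2,$$
and let $\bar a$ and $\bar b$ be their averages under $p$ and $q$.

The vectors $F_z\psi/\sqrt{q(z)}$ and $\psi$ purify $\sigma_z$ and $\sigma$. By Uhlmann's theorem [16], there is a unitary $V_z$ on $B$ with $\langle\psi,V_zF_z\psi\rangle=\sqrt{q(z)(1-b_z)}$. For a vector $w$ with entries $w_z\ge0$, define
$$K=\sum_zw_zV_zF_z-\mu,\qquad\mu=\sum_zw_z\sqrt{q(z)(1-b_z)}.$$
Then $\operatorname{tr}\rho K=0$. For a fixed $x$, put $\delta=-\operatorname{Re}\operatorname{tr}\rho_xK$. We have
$$\sqrt{\operatorname{tr}\rho K^*K}\le\sum_zw_z\sqrt{q(z)b_z}, \tag{8}$$
$$|\delta-\mu|\le\sum_zw_z\sqrt{Q(z|x)}, \tag{9}$$
$$\operatorname{tr}\rho_xKK^*\le\|w\|^2-\mu^2+2\mu\delta. \tag{10}$$

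The left side of (8) is $\|K\psi\|$, and the component of $V_zF_z\psi$ orthogonal to $\psi$ has norm $\sqrt{q(z)b_z}$. So (8) is the triangle inequality. Inequality (9) follows from the Cauchy–Schwarz bound $|\operatorname{tr}\rho_xV_zF_z|^2\le\operatorname{tr}\rho_xF_z$. For (10), orthogonality of the $F_z$ gives
$$(K+\mu)(K+\mu)^*=\sum_zw_z^2V_zF_zV_z^*\le\|w\|^2.$$
Now take the expectation in $\rho_x$.

### 3) Proof for Theorem 2

*Achievability.* For the scatter channel, the squared singular values of $[\sqrt Q]$ are $(m-1)/m$, once, and $1/(m(m-1))$, with multiplicity $m-1$. So (2) achieves, on each link,
$$S_m=h(1/m)+\frac{\log(m-1)}m=\frac{2\log m+O(1)}m.$$

For task assignment, take the uniform direct sum over $y$ of the canonical scatter realizations on the letters other than $y$, and read $Y$ from the block label. Both rates equal $\log\frac m{m-1}+S_{m-1}$, which has the same expansion.

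*Converse.* It suffices to treat the scatter channel. Fix $x$, and let $w$ be the indicator of $z=x$. Since $Q(x|x)=0$, (9) gives $\delta=\mu=\sqrt{(1-b_x)/m}$. By (8) and (10), Lemma 3 applies with $\nu=(b_x+1/m)/m$ and $\gamma=1+1/m$. Writing $\ell=\log(m(m+1))-2$, we obtain
$$D(\rho_x\|\rho)\ge\frac{a_x}6+\frac{1-b_x}{m+1}\big(\ell-\log(1+mb_x)\big).$$
The same bound holds for $D(\sigma_x\|\sigma)$ with $a_x$ and $b_x$ exchanged. Adding the two and averaging over $x$,
$$I(X;B)+I(A;Z)\ge2\min_{0\le b\le1}\left[\frac b6+\frac{1-b}{m+1}\big(\ell-\log(1+mb)\big)\right].$$
For large $m$ we have $\ell/(m+1)\le1/12$, and the bracket is then at least
$$\frac\ell{m+1}+\frac1m\left(\frac{mb}{12}-\log(1+mb)\right)\ge\frac\ell{m+1}-\frac2m=\frac{2\log m-O(1)}m.$$
Theorem 1 completes the proof. ∎

### 4) Proof for Theorem 3

Let $\eta=\sqrt I$. All constants depend only on $\alpha$, which also bounds the alphabet sizes. By Pinsker's inequality, $Q(z|x)=q(z)(1+O(\eta))$. Put
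$$d_x=\sum_z\left(\sqrt{q(z)}-\sqrt{Q(z|x)}\right)^2.$$
Taylor expansion gives $D(Q_{Z|X=x}\|q)=2d_x(1+O(\eta))$. Hence $d_x=O(I)$, and
$$d:=\sum_xp(x)d_x=\tfrac I2(1+O(\eta)). \tag{11}$$

*Achievability.* The largest singular value of $[\sqrt Q]$ is at least $\sum_{x,z}\sqrt{p(x)Q(x,z)q(z)}=1-d/2$. Its square is at least $1-d$. For small $I$, this gives
$$S(Q)\le h(d)+d\log|\mathcal X|=\tfrac I2\log\tfrac1I+O(I).$$
Since $R_{\rm sum}\le2S(Q)$, both asymptotic formulas follow once we bound $R_{\rm sum}$ from below.

*Converse.* We need only consider realizations with $I(X;B)+I(A;Z)\le I\log(1/I)$. For these, Lemma 3 gives $\bar a+\bar b\le6I\log(1/I)$. We claim that for every $x$,
$$D(\rho_x\|\rho)\ge\frac{a_x}6+d_x\log\frac1{I+\bar b}-O(I). \tag{12}$$
If $d_x<\eta^3$, the middle term is $O(I)$, and (12) follows from $D(\rho_x\|\rho)\ge a_x/6$.

Suppose that $d_x\ge\eta^3$. Let $\kappa=\sqrt{d_x/\alpha}$, and take
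$$w_z=(1+\kappa)\sqrt{q(z)}-\sqrt{Q(z|x)},\qquad\text{so that}\quad0\le w_z\le2\kappa\sqrt{q(z)}.$$
Set $\mu_0=\sum_zw_z\sqrt{q(z)}=\kappa+d_x/2\le2\kappa$. Direct expansion gives
$$0\le\mu_0-\mu\le2\kappa\bar b,\qquad\sum_zw_z\sqrt{Q(z|x)}\le\mu_0-d_x,\qquad\|w\|^2\le\mu_0^2+d_x.$$
Because $d_x\ge\eta^3$, we have $\kappa\bar b/d_x=O(\eta^{1/2}\log(1/\eta))=O(\eta^{1/3})$. So (9) yields
$$\delta\ge d_x-2\kappa\bar b\ge d_x\big(1-O(\eta^{1/3})\big).$$
By (10), for a suitable constant $c$,
$$\operatorname{tr}\rho_xKK^*\le d_x+8\kappa^2\bar b+4\kappa\delta\le(1+c\eta^{1/3})\delta=:\gamma.$$
In particular $\gamma\ge d_x$. By (8),
$$\operatorname{tr}\rho K^*K\le4\kappa^2\bar b\le\tfrac4\alpha\gamma(I+\bar b)=:\nu.$$
Thus $\delta^2/\gamma\ge d_x(1-O(\eta^{1/3}))$. Also $\log(\gamma/\nu)-2=\log\frac1{I+\bar b}-O(1)$, which is positive for small $I$. Since $\eta^{1/3}\log(1/I)$ is bounded, Lemma 3 gives (12).

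Average (12) over $x$ using (11), and add the bound with the two sides exchanged. The result is
$$I(X;B)+I(A;Z)\ge I\log\frac1I+I\big[f(\bar a/I)+f(\bar b/I)\big]-O(I),$$
where $f(u)=u/6-\frac12\log(1+u)$. This function is bounded below on $u\ge0$, which proves the converse.

*Pairwise randomness.* If $X-U-Z$, then $Q-p\otimes q=\mathbb E[(P_{X|U}-p)\otimes(P_{Z|U}-q)]$. By Pinsker's inequality,
$$\|Q-p\otimes q\|_1\le\tfrac12\mathbb E\|P_{X|U}-p\|_1^2+\tfrac12\mathbb E\|P_{Z|U}-q\|_1^2\le I(X;U)+I(U;Z).$$
On the other hand, $I\le\chi^2(Q\|p\otimes q)\le\alpha^{-2}\|Q-p\otimes q\|_1^2$. ∎

### 5) Proof for Theorem 4

If $Q$ is decomposable, take $U=W$ in (1). Both rates are then $H(W)=I(X;Z)$.

Suppose that $Q$ is not decomposable. The singular values of $[Q(x,z)/\sqrt{p(x)q(z)}]$ lie in $[0,1]$. The value 1 corresponds to pairs of functions of $X$ and of $Z$ that agree almost surely, that is, to functions of the connected component $W$ of the support graph. If all other singular values were zero, the singular value decomposition would read $Q(x,z)=p(x)q(z)/P_W(w)$ on each component $w$. Then $Q$ would be decomposable. So there are $s\in(0,1)$ and real functions $g_1,g_2$ with
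$$\mathbb E[g_1(X)|Z]=s\,g_2(Z),\qquad\mathbb E[g_2(Z)|X]=s\,g_1(X),\qquad\mathbb E[g_1(X)g_2(Z)]=s.$$

Assume that $(I(X;Z),I(X;Z))\in\mathcal C$. By Theorem 1 and data processing, there is a sequence of realizations along which $I(X;B)$ and $I(A;Z)$ both tend to $I(X;Z)$. Write $\approx$ when a difference tends to zero in trace norm along this sequence.

*Step 1: near equality in data processing.* This step follows the resolvent method of Petz [17] and of Carlen and Vershynina [18]. Put
$$\Lambda_x=\sum_z\frac{Q(z|x)}{q(z)}F_z,\qquad N_t=\Lambda_x(1+t\Lambda_x)^{-1}.$$
With $\tau=\rho_x$, the function $J_t(N_t)-(1+t)^{-1}$ integrates to $D(Q_{Z|X=x}\|q)$. For a unitary $V$ and real $u$,
$$J_t(N_t+uV)=J_t(N_t)+2u\operatorname{Re}\operatorname{tr}\Gamma_tV-(1+t)u^2,\qquad\Gamma_t=\rho_x-\rho N_t-tN_t\rho_x.$$
The best choice of $u$ and $V$ gains $\|\Gamma_t\|_1^2/(1+t)$. Moreover, $\|\Gamma_t-(\rho_x-\rho\Lambda_x)\|_1\le ct$ with $c=2/\min_zq(z)^2$. By (6),
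$$D(\rho_x\|\rho)-D(Q_{Z|X=x}\|q)\ge\int_0^\infty\frac{\big(\|\rho_x-\rho\Lambda_x\|_1-ct\big)_+^2}{1+t}\,dt.$$
The average of the left side over $x$ tends to zero. Hence $\rho_x\approx\rho\Lambda_x$ for every $x$. The symmetric statement holds for each $\sigma_z$.

*Step 2: two linear relations.* Pad $A$ and $B$ to equal dimension and identify their Schmidt bases. Then $\psi=\sum_ir_i|i\rangle|i\rangle$ and $\rho=\sigma=r^2$, where $r=\operatorname{diag}(r_i)$. Define the Hermitian matrices
$$G_1=\sum_xg_1(x)E_x^{\mathsf T},\qquad G_2=\sum_zg_2(z)F_z.$$
Their operator norms are bounded along the sequence. We have $p(x)\rho_x=rE_x^{\mathsf T}r$ and $q(z)\sigma_z^{\mathsf T}=rF_zr$. Summing the relations of Step 1 against $p\,g_1$ and $q\,g_2$, and transposing the second, gives
$$rG_1r\approx s\,r^2G_2,\qquad rG_2r\approx s\,G_1r^2. \tag{13}$$
We also have $\operatorname{tr}(rG_1rG_2)=\mathbb E[g_1(X)g_2(Z)]=s$.

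*Step 3: approximate commutation.* The left sides of (13) are Hermitian, so $[G,r^2]\approx0$ for $G=G_1,G_2$. The Powers–Størmer inequality [19] states that $\|\sqrt\tau-\sqrt\rho\|_2^2\le\|\tau-\rho\|_1$. For $u>0$, it gives
$$\|e^{iuG}re^{-iuG}-r\|_2^2\le u\,\|[G,r^2]\|_1.$$
Since $\|r\|_2=1$, Taylor's theorem then yields
$$\|[G,r]\|_2\le\sqrt{\|[G,r^2]\|_1/u}+2u\|G\|^2.$$
Pass to the limit along the sequence, and then let $u\downarrow0$. This shows that $\|[G,r]\|_2\to0$. By Cauchy–Schwarz, $r^2G\approx rGr\approx Gr^2$.

Now (13) becomes $rG_1r\approx s\,rG_2r\approx s^2\,rG_1r$. Since $s<1$, we get $rG_1r\approx0$. This contradicts $\operatorname{tr}(rG_1rG_2)=s>0$. ∎

### 6) Proof for Theorem 5

*Achievability.* Use the canonical realization, and run the first and last links as in Section IV, each at rate just above $S(Q)$. On every other link, move $B^n$ forward by Lemma 1 with the identity isometry. This costs $I(A;B)=2S(Q)$. The errors add, and each message is padded as before.

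*Converse.* Consider any state on $AB$, with local measurement outcomes $X$ and $Z$. Then
$$I(A;B)\ge I(X;B)+I(A;Z)-I(X;Z). \tag{14}$$
This is a form of the Markov monogamy inequality of Capela et al. [20]. To prove it, dilate the measurements to isometries $A\to XA'$ and $B\to ZB'$. The left side minus the right side is then $I(A';B'|XZ)$, which is nonnegative by strong subadditivity.

Run the first $i$ nodes of a code coherently, as in Section V-A, with each node keeping a copy of its message. Let $B_i=M_iT_i'$, and let $A_i$ be everything left at those nodes. The state of $A_iB_i$ is pure and yields a realization of $P_{X^nZ^n}$. By (3) and data processing,
$$nR_1\ge I(X^n;B_1),\qquad nR_i\ge I(A_{i-1};B_i)\quad(1<i<L),\qquad nR_L\ge I(A_{L-1};Z^n).$$
Apply (14) to each middle link and add:
$$n\sum_{i=1}^LR_i\ge\sum_{i=1}^{L-1}\big[I(X^n;B_i)+I(A_i;Z^n)\big]-(L-2)I(X^n;Z^n).$$
For a code with small error $\epsilon$, Lemma 2 and Theorem 1 show that each bracket is at least $n(R_{\rm sum}-2\omega(\epsilon))$. Also $I(X^n;Z^n)/n\to I(X;Z)$ as $\epsilon\to0$. This proves the lower bound. The asymptotic statements follow because $2S(Q)-R_{\rm sum}=O(I(X;Z))$ in both regimes. ∎
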